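\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ria}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\sub}{\subseteq}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DV}{\textup{\textsc{DValue}}}
\newcommand{\PPNP}{\mathrm{PP}^{\mathrm{NP}}}

\title{{\sc DValue} is EXP-complete for Horn goals:\\ a trichotomy for Boolean games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deciding whether the value of a two player, zero-sum Boolean game reaches a given rational is known to be EXP-complete for unrestricted goals. We prove that it remains EXP-complete when the goal is a Horn 3-CNF formula of constant bandwidth. More generally, let the goal be a conjunction of constraints from a fixed finite set of Boolean relations, with constants allowed as arguments. The problem is then in P, or $\Pi_2^p$-hard and in $\PPNP$, or EXP-complete, according to a finite test on the relations. The first two cases are in P at every fixed bandwidth. The third is EXP-complete at some fixed bandwidth and needs deterministic time $2^{\Omega(m)}$ on $m$ constraints.
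\end{abstract}

\section{Preliminaries}

Ianovski \cite{Ianovski2014} proved that \DV{} is EXP-complete for Boolean games, by adapting a theorem of Feigenbaum, Koller and Shor \cite{FKS} on circuit games. Later accounts are in \cite{Thesis,IO}, and approximation of the value of circuit games is studied in \cite{FIKU}. These results place no restriction on the formula or circuit. Restricted goals have been considered for pure equilibria \cite{Bonzon,DW}, but we know of no such classification for the value in mixed strategies.

We determine which kinds of constraints make the problem EXP-hard (Theorem~\ref{thm:main}). Horn clauses with three literals are enough, although even quantified Horn formulae can be evaluated in polynomial time \cite{KKF}. The usual conversion to 3-CNF does not help here: a new variable naming a subformula has to be set by one of the players without seeing the other's move, and this changes the value. We therefore give a direct reduction, which does not rely on the earlier hardness proofs.

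\begin{definition}
A \emph{game} $G$ is given by disjoint finite sets of variables $\Phi_1,\Phi_2$ and a formula $\gamma_1$ over their union, the \emph{goal}. Player One picks an assignment $x$ to $\Phi_1$ while Player Two picks an assignment $y$ to $\Phi_2$. The \emph{value} of $G$ is
$$\max_\mu\min_y\Pr_{x\sim\mu}[\gamma_1(x,y)],$$
where $\mu$ ranges over distributions on the assignments to $\Phi_1$.
\end{definition}

\begin{definition}
A \emph{language} $\Gamma$ is a finite set of relations on $\{0,1\}$. An \emph{atom} is an expression $R(p_1,\dots,p_k)$, where $R\in\Gamma$ and each $p_i$ is a variable or one of the constants $0,1$. Variables may repeat. A \emph{$\Gamma$-game} is a game whose goal is a conjunction of atoms. It has \emph{bandwidth} $b$ if its variables are listed in an order in which any two that share an atom are at most $b$ places apart.
\end{definition}

Each fixed language gives a decision problem.

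\medskip
\noindent
\begin{tabular}{l p{10cm}}
\multicolumn{2}{l}{$\DV(\Gamma)$}\\
\hline
Input: & A $\Gamma$-game $G$ and a rational $v$, written in binary.\\
Output: & Whether $G$ has value $v$ or more.
\end{tabular}
\medskip

All reductions are polynomial time and many-one. Assignments are compared by $\leq$, and combined by $\wedge$ and $\vee$, coordinatewise.

\subsection{Games as covering problems}

If $\gamma_1(x,y)$ holds we say that $x$ \emph{covers} $y$. We write $N(y)$ for the set of all $x$ that cover $y$, and call a game \emph{total} if no $N(y)$ is empty.

A \emph{fractional cover} of a finite set by a family of subsets gives the subsets nonnegative weights so that every element receives total weight at least 1. Let $\tau(G)$ be the least weight of a fractional cover of Two's assignments by the sets $\{y: x\text{ covers }y\}$, with $\tau(G)=\infty$ if $G$ is not total. The following is standard.

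\begin{lemma}\label{lem:cover}
The value of $G$ is $1/\tau(G)$. If some $K$ assignments of Two have pairwise disjoint sets $N(y)$, and some $K$ assignments of One together cover every $y$, then $\tau(G)=K$.
\end{lemma}
\begin{proof}
If $\mu$ guarantees $v>0$, then $\mu/v$ is a fractional cover of weight $1/v$. A fractional cover of weight $\theta$, divided by $\theta$, guarantees $1/\theta$. In the second statement, the two hypotheses give $\tau(G)\geq K$ and $\tau(G)\leq K$ respectively.
\end{proof}

\subsection{Kinds of languages}

A language is \emph{affine} if each of its relations is defined by linear equations modulo 2, \emph{bijunctive} if each is defined by a 2-CNF formula, and \emph{Horn} if each is defined by a CNF formula with at most one positive literal per clause. Horn relations are closed under $\wedge$. A language is IHSB$-$ (see \cite{CKS}) if each of its relations is defined by clauses of the forms
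$$p,\qquad p\ria q,\qquad \neg p_1\vee\dots\vee\neg p_k.$$
Exchanging 0 and 1 in these last two notions gives the \emph{dual Horn} and IHSB$+$ languages. Making this exchange throughout a game does not affect its value.

\begin{theorem}[Schaefer \cite{Schaefer}]\label{thm:schaefer}
If $\Gamma$ is not affine, bijunctive, Horn or dual Horn, then every Boolean relation is defined by an existentially quantified conjunction of atoms (with constants allowed).
\end{theorem}

Our classification uses the next two notions. Write $p\triangleleft q=p$.

\begin{definition}
A language is \emph{easy} if it is affine, bijunctive, IHSB$-$ or IHSB$+$.

For $\circ\in\{\wedge,\vee,\triangleleft\}$, a game is \emph{$\circ$-stable} if all assignments $p,q$ of Player Two satisfy
$$N(p)\cap N(q)\neq\emptyset\quad\Longrightarrow\quad N(p\circ q)\sub N(p)\cap N(q).$$
A language $\Gamma$ is \emph{tame} if there is one $\circ\in\{\wedge,\vee,\triangleleft\}$ such that every total $\Gamma$-game whose goal is a single atom is $\circ$-stable.
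\end{definition}

Up to renaming and unused variables there are finitely many single-atom games, so tameness can be checked from the tables of the relations.

\begin{lemma}\label{lem:stable}
If $\circ$ witnesses that $\Gamma$ is tame, then every total $\Gamma$-game is $\circ$-stable.
\end{lemma}
\begin{proof}
Each atom of a total game is itself a total game, and hence $\circ$-stable. If some $x$ covers both $p$ and $q$, it does so in every atom. An $x'$ that covers $p\circ q$ therefore covers $p$ and $q$ in every atom, and so in the whole game.
\end{proof}

Languages that are not tame supply a gadget. Call a game \emph{crossing} if it is total and, among its sets $N(y)$, two distinct inclusion-minimal ones intersect.

\begin{lemma}\label{lem:crossing}
If $\Gamma$ is not tame, then there is a crossing $\Gamma$-game.
\end{lemma}
\begin{proof}
Suppose there is none. We show that $\Gamma$ is tame.

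Two constructions take total $\Gamma$-games to total $\Gamma$-games. The first substitutes constants for some of Two's variables and identifies others. The second, the \emph{product}, conjoins games in which One's variables are disjoint and Two's may be shared. Each $N(y)$ of the product is the Cartesian product of the corresponding sets of the factors. These are nonempty, so an inclusion between two such products holds just if it holds in each factor.

Call a total $\Gamma$-game in which Two has a single variable \emph{rising} if $N(0)\subsetneq N(1)$, and \emph{falling} if $N(1)\subsetneq N(0)$. In the product of a rising and a falling game on the same variable, the two sets intersect and are incomparable, so that product would be crossing. By the symmetry between 0 and 1, which exchanges $\wedge$ and $\vee$, we may therefore assume that there is no falling game. Then in every total $\Gamma$-game,
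\begin{equation}\label{eq:chain}
p\leq q\ \text{ and }\ N(p)\cap N(q)\neq\emptyset\quad\Longrightarrow\quad N(p)\sub N(q),
\end{equation}
with $N(p)=N(q)$ if there is no rising game either. To see this for $p\neq q$, fix the variables on which $p,q$ agree and identify the rest. The resulting game has the two sets $N(p)$ and $N(q)$, and is neither crossing nor falling.

Now take a total $\Gamma$-game and incomparable $p,q$ with $N(p)\cap N(q)\neq\emptyset$. Fix the variables on which they agree, replace those true only in $p$ by $y_1$, and replace those true only in $q$ by $y_2$. Take the product of this game with a copy in which $y_1,y_2$ are exchanged. Its sets are
\begin{align*}
N'(10)&=N(p)\times N(q), & N'(00)&=N(p\wedge q)^2,\\
N'(01)&=N(q)\times N(p), & N'(11)&=N(p\vee q)^2,
\end{align*}
and $N'(10)$ intersects $N'(01)$.

Suppose there is no rising game. By the equality form of \eqref{eq:chain}, neither $N'(00)$ nor $N'(11)$ is a proper subset of $N'(10)$ or $N'(01)$. If $N(p)\neq N(q)$, the latter two sets are incomparable, hence both minimal, and the game is crossing. So $N(p)=N(q)$. Together with \eqref{eq:chain}, this shows that every total $\Gamma$-game is $\triangleleft$-stable.

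Suppose instead there is a rising game, with sets $V_0\subsetneq V_1$. Take a further product with one copy of it on $y_1$ and one on $y_2$, obtaining the sets
$$N''(ij)=N'(ij)\times V_i\times V_j.$$
An inclusion $N''(z)\sub N''(z')$ now forces $z\leq z'$. The sets $N''(10)$ and $N''(01)$ are distinct and intersect, so one of them is not minimal, and that one must contain $N''(00)$. In either case $N(p\wedge q)\sub N(p)\cap N(q)$. Together with \eqref{eq:chain}, this shows that every total $\Gamma$-game is $\wedge$-stable.
\end{proof}

For Horn languages we need definitions that use no auxiliary variables. That conjunction has such a definition also follows from the weak bases listed by Lagerkvist \cite{Lagerkvist}.

\begin{lemma}\label{lem:horn}
Let $\Gamma$ be Horn but not IHSB$-$. Then $p\ria q$ is equivalent to an atom, $r\lra(p\wedge q)$ is equivalent to a conjunction of atoms, and $\Gamma$ is not tame.
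\end{lemma}
\begin{proof}
Choose $R\in\Gamma$ that is not IHSB$-$, and a Horn formula for it in which no proper subclause of a clause is implied by $R$. Some clause is $p_1\wedge\dots\wedge p_k\ria p_0$ with $k\geq2$. Let $\alpha,\beta,\beta'\in R$ falsify the subclauses obtained by deleting the literal of $p_0$, $p_1$ and $p_2$ respectively. Replacing $\beta,\beta'$ by $\alpha\wedge\beta,\alpha\wedge\beta'$, we may assume $\beta,\beta'\leq\alpha$. The tuple $\beta\vee\beta'$ falsifies the whole clause, so it is not in $R$.

Form an atom $R'(p,q,r)$ by filling place $i$ of $R$ with $0,1,p,q$ or $r$ according as $(\alpha_i,\beta_i,\beta'_i)$ is $000,111,110,101$ or $100$. The tuples $\alpha,\beta,\beta',\beta\wedge\beta'$ show that $R'$ holds at $111,100,010,000$, and $\beta\vee\beta'$ shows that it fails at $110$. If it fails at $101$, then $R'(p,q,p)$ is $p\ria q$. Otherwise $R'(1,p,q)$ is $p\ria q$. In both cases $R'(p,q,r)\wedge(r\ria p)\wedge(r\ria q)$ is $r\lra(p\wedge q)$.

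Finally, the total game $x\ria y$ has $N(0)\subsetneq N(1)$, which rules out $\vee$ and $\triangleleft$. The total game $y\ria x$ has $N(1)\subsetneq N(0)$, which rules out $\wedge$.
\end{proof}

\subsection{Sets recognised by small automata}

An \emph{automaton} for words of length $n$ has layers of states numbered $0,\dots,n$, a start state in layer 0 and accepting states in layer $n$. The $j$th letter moves it deterministically from layer $j-1$ to layer $j$, by a rule that may depend on $j$.

Within an algorithm, we call a set of words of length $n$ \emph{narrow} if an automaton for it can be built in polynomial time, with the alphabet and the size of a layer bounded independently of the input. A tuple of words is read as one word over the product alphabet. A number below $2^n$ is written in binary, least significant bit first, and a member of a fixed finite set is written as a constant word. Conditions imposed letter by letter, lexicographic comparison and successor modulo $2^n$ are all narrow.

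The next lemma is the usual closure property of automatic structures \cite{KN}.

\begin{lemma}\label{lem:narrow}
A relation defined from narrow relations by a fixed first-order formula, with quantifiers over words of length $n$, is narrow. The cardinality of a narrow set can be computed in polynomial time.
\end{lemma}
\begin{proof}
Use the product of automata for conjunction, complement the accepting states for negation, and use the subset construction for an existential quantifier. A fixed number of these steps keeps the layers bounded. For the cardinality, count the words leading to each state, layer by layer.
\end{proof}

\subsection{Covering with boxes}

Fix finite sets $\{0,1\}\sub A\sub\Omega$ and a new symbol $*$. A \emph{pattern} is a word $\pi\in(\Omega\cup\{*\})^D$. Its \emph{box} $B(\pi)\sub\Omega^D$ consists of the words obtained by replacing each $*$ independently with a member of $A$. For a set of patterns $\Pi$, let $\tau(\Pi)$ be the least weight of a fractional cover of $\Omega^D$ by their boxes.

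Both of our hardness proofs start from the lemma below. Its first step is a succinct counterpart of the P-completeness of positive linear programming, due to Trevisan and Xhafa \cite{TX}. Describing a computation by automata of this kind is familiar from work on ordered binary decision diagrams \cite{FKVV,Sawitzki}.

\begin{lemma}\label{lem:boxes}
Fix $A$ and $\Omega$ as above, and $L\sub\{0,1\}^*$ decidable in time $2^{O(|w|)}$. There are a constant $d$ and a polynomial time algorithm which, given $w$, produces $n=O(|w|+1)$, a set $\Pi$ of patterns of length $D=dn$, and a positive integer $\theta$, such that:
\begin{itemize}
\item $\Pi$ is narrow when a pattern is read as $n$ blocks of length $d$;
\item every point of $\Omega^D$ lies in a box of $\Pi$;
\item $w\in L$ if and only if $\tau(\Pi)\leq\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
We first express a computation as a covering problem with sets of constant size, and then turn these sets into boxes.

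\emph{The computation.} Take a deterministic one-tape machine that decides $L$ when the input $w=w_0w_1\cdots$ is spread out, with $w_j$ in cell $2^j$, all other cells blank, and the head on the leftmost cell 0. Gathering the input takes $2^{O(|w|)}$ steps, so the machine can run in time $2^{O(|w|)}$. Let $n$ be a sufficiently large constant multiple of $|w|+1$ and put $T=2^n$, so that the input fits in $T$ cells and the machine halts in fewer than $T-1$ steps.

Let $c(t,i)\in\Sigma$ describe cell $i$ at step $t$, for $0\leq t,i<T$. It gives the tape symbol, and also the state if the head is there. Put $\sigma=|\Sigma|\geq3$. We let halting configurations repeat and read both indices modulo $T$. There is a fixed $\delta:\Sigma^3\ria\Sigma$, mapping three blanks to a blank, with
$$c(t+1,i)=\delta\big(c(t,i-1),c(t,i),c(t,i+1)\big)\qquad(0\leq t<T-1).$$
Call a member of $\Sigma$ \emph{rejecting} if it carries the rejecting state. Then $w\in L$ just if no $c(T-1,i)$ is rejecting.

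The relation $c(0,i)=a$ is narrow. The automaton records whether it has seen no 1, one 1, or several in $i$. On meeting the first, in position $j$, it also records $w_j$, or a blank if $j\geq|w|$.

\emph{Tiles.} Let $E=\ZZ_T\times\ZZ_T\times\{-1,0,1\}\times\Sigma$. At each $(t,i)$ we have a \emph{tile} for every triple $(a_{-1},a_0,a_1)\in\Sigma^3$, except that $a_0$ may not be rejecting when $t=T-1$. The \emph{output} $o$ of the tile is $\delta(a_{-1},a_0,a_1)$ if $t<T-1$, and $c(0,i)$ if $t=T-1$. As a subset of $E$, the tile is
$$\{(t,i+s,s,a_s):|s|\leq1\}\ \cup\ \{(t+1,i,s,a):|s|\leq1,\ a\neq o\}.$$
Every $(t,i,s,a)\in E$ lies in a tile. If $t=T-1$ and $a$ is rejecting, use three blanks at $(T-2,i)$. Otherwise use $(a,a,a)$ at $(t,i-s)$. Let $\tau_0$ be the least weight of a fractional cover of $E$ by tiles. We claim that
\begin{equation}\label{eq:tiles}
w\in L\quad\Longleftrightarrow\quad\tau_0\leq T^2.
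\end{equation}

If $w\in L$, select at each $(t,i)$ the tile with $a_s=c(t,i+s)$. Its output is $c(t+1,i)$. The element $(t,i,s,a)$ lies in the tile selected at $(t,i-s)$ if $a=c(t,i)$, and in the one selected at $(t-1,i)$ otherwise. So these $T^2$ tiles cover $E$.

Conversely, take a fractional cover of weight at most $T^2$. Tiles have $3\sigma$ elements and $|E|=3\sigma T^2$, so every element receives weight exactly 1. Let $W(t,i)$ be the total weight of the tiles at $(t,i)$. Summing over the $\sigma$ elements $(t+1,i,0,a)$ gives
$$(\sigma-1)W(t,i)+W(t+1,i)=\sigma.$$
Each step in $t$ thus multiplies $W(t,i)-1$ by $1-\sigma$. After $T$ steps we are back at $(t,i)$, and $|1-\sigma|>1$, so $W(t,i)=1$ everywhere.

We now show, by induction on $t=0,\dots,T-1$, that every tile of positive weight at $(t,i)$ has $a_s=c(t,i+s)$ for all $s$. For every $i'$, the tiles of positive weight at $(t-1,i')$ have output $c(t,i')$. This holds by definition if $t=0$, and by the induction hypothesis otherwise. These tiles already give weight 1 to each $(t,i',s,a)$ with $a\neq c(t,i')$. No tile of positive weight at $(t,i)$ can therefore contain such an element, which completes the step. As $W(T-1,i)=1$, there is for every $i$ a tile at $(T-1,i)$ with $a_0=c(T-1,i)$. This symbol is not rejecting, so $w\in L$, proving \eqref{eq:tiles}.

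\emph{Boxes.} The \emph{colour} of $(t,i,s,a)$ is $(t\bmod2,s,a)$. Since $T$ is even, the elements of a tile have distinct colours. Spell an element $e=(t,i,s,a)$ as a word of length $n$ whose $j$th letter consists of the $j$th bit of $t$, the $j$th bit of $i$, and the colour. Call the alphabet $\Delta$, and put $d=|\Delta|+1$. Replace every letter by its indicator vector in $\{0,1\}^\Delta$, and separate consecutive vectors by a 0. This gives an injective code $\kappa:E\ria\{0,1\}^{D-1}$.

For a tile $S$, obtain $\pi_S$ from $\bigvee_{e\in S}\kappa(e)$ by changing each 1 to $*$. Then
\begin{equation}\label{eq:code}
\kappa(e)\in B(\pi_S)\quad\Longleftrightarrow\quad e\in S.
\end{equation}
Indeed, the left side says that each letter of $e$ occurs in the same position in some member of $S$. Every letter carries the colour of $e$, so this is the same member for all positions, and it equals $e$.

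Let $\Pi$ consist of the following patterns:
\begin{enumerate}
\item[(a)] $(\pi_S,0)$, for every tile $S$;
\item[(b)] $(p,*)$, for every $p\in\Omega^{D-1}\setminus\kappa(E)$;
\item[(c)] $(p,\omega)$, for every $p\in\Omega^{D-1}$ and $\omega\in\Omega\setminus\{0\}$.
\end{enumerate}
Their boxes cover $\Omega^D$. We claim that $\tau(\Pi)=\tau_0+J$, where
$$J=(|\Omega|-1)\,|E|+(|\Omega|-|A|+1)\big(|\Omega|^{D-1}-|E|\big).$$
For $p\in\kappa(E)$, each of the $|\Omega|-1$ points $(p,\omega)$ with $\omega\neq0$ lies only in its own box of type (c). For $p\notin\kappa(E)$, the same is true of the $|\Omega|-|A|$ points with $\omega\notin A$, while $(p,1)$ lies only in its own box and that of $(p,*)$. No box has been counted twice, so every fractional cover spends at least $J$ on types (b) and (c).

Spending exactly $J$, on these forced singletons and all the boxes of type (b), covers everything except the points $(\kappa(e),0)$. Those points lie only in boxes of type (a), and by \eqref{eq:code} the least weight that covers them is $\tau_0$. This proves the claim. We output $\theta=T^2+J$, which has $O(n)$ bits.

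It remains to see that $\Pi$ is narrow. The graph of $\kappa$ is narrow. Membership in the tile with a given position and triple is first-order definable from successor, the relation $c(0,i)=a$ and letterwise conditions. The word $\pi_S$ is obtained letter by letter from the codes of the $3\sigma$ distinct members of $S$, and $3\sigma$ is a constant. So Lemma~\ref{lem:narrow} applies to each of (a), (b) and (c).
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of Boolean relations, with constants allowed in atoms.
\begin{enumerate}
\item If $\Gamma$ is easy, then $\DV(\Gamma)$ is in \textup{P}.
\item If $\Gamma$ is tame but not easy, then $\DV(\Gamma)$ is $\Pi_2^p$-hard and in $\PPNP$. Its restriction to any fixed bandwidth is in \textup{P}.
\item If $\Gamma$ is neither easy nor tame, then $\DV(\Gamma)$ is \textup{EXP}-complete. There are constants $b$ and $\varepsilon>0$, depending on $\Gamma$, such that its restriction to bandwidth $b$ is \textup{EXP}-complete and has no deterministic algorithm running in time $2^{\varepsilon m}\ell^{O(1)}$. Here $m$ is the number of atoms and $\ell$ the length of the input.
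\end{enumerate}
In all three cases time $2^{O(m)}\ell^{O(1)}$ suffices.
\end{theorem}
\begin{proof}
Only $O(m)$ variables occur in the goal, so $\tau(G)$ is the optimum of a linear program of size $2^{O(m)}$. This gives the last statement, and membership in EXP.

\medskip
\emph{Easy languages.} We decide whether $G$ is total and, if it is, find $\tau(G)$ by Lemma~\ref{lem:cover}. First rewrite the goal as equations or clauses of the appropriate kind and simplify away the constants. If an empty clause appears, the value is 0.

An affine goal has the form $M_1x+M_2y=z$ modulo 2. The game is total just if $z$ and the columns of $M_2$ lie in the column space of $M_1$. Each $x$ covers either nothing or one coset of the kernel of $M_2$, so a total game has $\tau(G)=2^{\operatorname{rank}M_2}$.

For a 2-CNF goal, consider the implication graph on its literals. Aspvall, Plass and Tarjan \cite{APT} show that a quantified 2-CNF sentence is false if and only if one of the following occurs:
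\begin{enumerate}
\item[(i)] an existential literal is in the same strong component as its negation;
\item[(ii)] a universal literal is in the same strong component as an existential literal quantified before it;
\item[(iii)] a path leads from a universal literal to a different universal literal, possibly its negation.
\end{enumerate}
Applied to $\forall\Phi_2\exists\Phi_1\,\gamma_1$, this decides totality. Suppose $G$ is total, so that (i) and (iii) do not occur. Let $Y$ consist of Two's variables that have a literal in the same strong component as a literal of One. An assignment $x$ determines the restriction to $Y$ of every $y$ it covers. Moreover $\forall Y\,\exists\Phi_1\,\forall(\Phi_2\setminus Y)\,\gamma_1$ is true, since the choice of $Y$ excludes (ii). Hence $\tau(G)=2^{|Y|}$.

For an IHSB$-$ goal, consider the graph on the variables with an arc for each clause $p\ria q$. The \emph{sources} of $y$ are the variables true in $y$ and the variables of positive unit clauses. Let $C(y)$ be the set of variables reachable from a source, sources included. Every satisfying assignment that extends $y$ makes $C(y)$ true. So two conditions are necessary for totality: no variable of Two is reachable from a positive unit clause or from another variable of Two, and $C(1\cdots1)$ does not contain all the variables of any negative clause. Assume both hold.

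Let $Y$ consist of Two's variables that share a strong component with a variable of One. Again $x$ determines the restriction to $Y$ of every $y$ it covers. Given $y$, let $y^+$ agree with $y$ on $Y$ and be 1 elsewhere, and let $x$ make true exactly $C(y^+)\cap\Phi_1$. Then $(x,y)$ satisfies the positive unit clauses, the negative clauses, and the implications whose head belongs to One. Consider $p\ria q$ with $q\in\Phi_2$, $p\neq q$ and $p$ true. By the first condition $p\in\Phi_1$, so $p$ is reachable from a source of $y^+$. So is $q$, and by the first condition that source is $q$ itself and is true in $y^+$. It follows that $q\in Y$, and so $q$ is true in $y$. Thus $x$ covers $y$. As $x$ depends only on the restriction of $y$ to $Y$, we get $\tau(G)=2^{|Y|}$. The case of IHSB$+$ is dual.

\medskip
\emph{Tame languages.} Let $\Gamma$ be tame but not easy. By Lemma~\ref{lem:horn} and its dual, $\Gamma$ is neither Horn nor dual Horn, so Theorem~\ref{thm:schaefer} applies. Given a sentence $\forall y\exists x\,\varphi$ with $\varphi$ in 3-CNF, replace each clause by its definition over $\Gamma$. Give $y$ to Two, and give $x$ and the new variables to One. The sentence is true just if this game is total, which is the case just if its value is at least $2^{-|\Phi_2|}$. This proves $\Pi_2^p$-hardness.

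For the upper bounds, let $\circ$ witness tameness. Order Two's assignments lexicographically, reversing the order if $\circ$ is $\vee$. In each case $p\circ q\preceq p$. Call $y$ a \emph{leader} if $N(p)\cap N(y)=\emptyset$ for all $p\prec y$, and let $K$ be the number of leaders.

We claim that a total game has $\tau(G)=K$. The sets $N(y)$ of the leaders are pairwise disjoint. If $y$ is not a leader, as witnessed by $p\prec y$, then $p\circ y\prec y$, and $N(p\circ y)\sub N(y)$ by Lemma~\ref{lem:stable}. By induction, every $N(y)$ contains the set of some leader. Choosing one $x$ from the set of each leader therefore covers everything, and the claim follows from Lemma~\ref{lem:cover}.

We may assume $v>0$. Put $\theta=\lfloor1/v\rfloor$, and let $Z$ be the number of $y$ with $N(y)=\emptyset$. The value is at least $v$ if and only if
$$K+(\theta+1)Z\leq\theta.$$
One NP query decides whether $y$ is a leader, and one decides whether $N(y)$ is empty. The left side is thus a $\#\mathrm{P}^{\mathrm{NP}}$ function, and the comparison is in $\PPNP$.

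If the bandwidth is a constant $b$, write $x$ and $y$ as words indexed by all the variables, with 0 in the other player's positions. The relation ``$x$ covers $y$'' is narrow: remember the last $b$ values and check each atom at its last variable. The sets counted by $K$ and $Z$ are first-order definable from this relation and $\prec$. By Lemma~\ref{lem:narrow}, both numbers can be computed in polynomial time.

\medskip
\emph{The remaining languages.} Let $\Gamma$ be neither easy nor tame. Fix a set $L$ that is EXP-hard and is decidable in time $2^{O(|w|)}$, but not in time $O(2^{|w|})$. For instance, take the disjoint union of a padded EXP-complete set and a set given by the time hierarchy theorem.

We will reduce $L$ to $\DV(\Gamma)$ by a game with $O(n)$ atoms, where $n=O(|w|+1)$. Its variables will fall into $n$ groups of bounded size, with every atom confined to two consecutive groups. Listing the groups in order gives a constant bandwidth $b$. Since $m=O(|w|+1)$, an algorithm running in time $2^{\varepsilon m}\ell^{O(1)}$ for a small enough $\varepsilon$ would decide $L$ in time $O(2^{|w|})$. Such a reduction therefore proves the third part.

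As $\Gamma$ is neither affine nor bijunctive, either Theorem~\ref{thm:schaefer} applies or, up to duality, $\Gamma$ is Horn.

\medskip
\emph{First case: Theorem~\ref{thm:schaefer} applies.} Take a crossing game from Lemma~\ref{lem:crossing}. Let $\Omega$ contain one assignment of Two for each distinct minimal set $N(y)$, and give the names 0 and 1 to two members whose sets intersect. Let $H$ be the product of $|\Omega|-1$ copies of this game, all sharing Two's variables.

For $\omega\in\Omega$, let $\xi_\omega$ be an assignment of One in $H$ that lists a member of $N(\omega)\setminus N(\omega')$ for each $\omega'\in\Omega\setminus\{\omega\}$. These members exist by minimality. Within $\Omega$, the assignment $\xi_\omega$ covers exactly $\omega$. Let $\xi_*$ repeat a member of $N(0)\cap N(1)$, and let $A\supseteq\{0,1\}$ be the subset of $\Omega$ that it covers. All of this depends only on $\Gamma$.

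Apply Lemma~\ref{lem:boxes} to $A$, $\Omega$ and $L$. The game $G$ is the conjunction of $D$ disjoint copies of $H$ and a constraint on One's variables, which says that his assignments in the copies are $\xi_{\pi_1},\dots,\xi_{\pi_D}$ for some $\pi\in\Pi$.

To write this constraint, give One a bounded number of variables for each layer of the automaton for $\Pi$, to name a state. For each block $j$, require that its $d$ copies of $H$ spell a letter leading from the state named in layer $j-1$ to the state named in layer $j$. Require also that the first state is the start state and the last is accepting. Each requirement is a Boolean relation of bounded arity. There are finitely many such relations, so Theorem~\ref{thm:schaefer} gives a fixed table of definitions for them. We give the quantified variables of these definitions to One. Grouping the variables by block, $G$ has the required shape.

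An assignment of One that violates the constraint covers nothing. One that satisfies it covers, within $\Omega^D$, exactly the box of its pattern, and every $\pi\in\Pi$ arises. Hence $\tau(G)\geq\tau(\Pi)$. For the converse, every $N(y)$ of the crossing game contains some $N(\omega)$ with $\omega\in\Omega$. So for every assignment $y$ of Two in $G$ there is a point of $\Omega^D$ such that whatever covers this point also covers $y$. A fractional cover of $\Omega^D$ is thus a fractional cover of everything, and $\tau(G)=\tau(\Pi)$. We take $v=1/\theta$.

\medskip
\emph{Second case: $\Gamma$ is Horn.} By Lemma~\ref{lem:horn} we may use the constraints $p\ria q$ and $r\lra(p\wedge q)$. We can no longer confine One to an arbitrary set of assignments. Instead we give him an alarm variable $h$. He has to raise it if he tries to cover too much, and once it is raised he covers at most one assignment.

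Apply Lemma~\ref{lem:boxes} with $A=\Omega=\{0,1\}$. For a pattern $\pi$, define $\rho(\pi)\in\{0,1\}^{2D}$ by putting $\rho(\pi)_{k,a}=1$ just if $\pi_k\in\{a,*\}$, for $1\leq k\leq D$ and $a\in\{0,1\}$. A point $p\in\{0,1\}^D$ lies in $B(\pi)$ just if $\rho(p)\leq\rho(\pi)$. Let
$$F=\{u\in\{0,1\}^{2D}:\text{ there is no }\pi\in\Pi\text{ with }u\leq\rho(\pi)\}.$$
This set is closed upwards. It is narrow, in blocks of length $2d$, by Lemma~\ref{lem:narrow}.

Two's variables are the $y_{k,a}$, and all other variables belong to One. For every $k$ and $a$ the goal contains
\begin{gather}
y_{k,a}\ria u_{k,a},\label{eq:upper}\\
z_k\lra(y_{k,0}\wedge y_{k,1}),\qquad z_k\ria h,\label{eq:clash}\\
r_{k,a}\lra(h\wedge u_{k,a}),\qquad r_{k,a}\ria y_{k,a}.\label{eq:lower}
\end{gather}
It also contains \emph{alarm clauses}, which use a variable $g_s$ for each state $s$ of an automaton for $F$. They are $1\ria g_s$ for the start state, $g_s\ria h$ for each accepting state, and
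$$g_s\wedge\bigwedge_{(k,a)\,:\,\alpha_{k,a}=1}u_{k,a}\ \ria\ g_{s'}$$
for each transition from $s$ to $s'$ on a letter $\alpha$, where $k$ ranges over the block being read. The body of such a clause has bounded length. We compute it with a chain of constraints $r\lra(p\wedge q)$ on fresh variables of One.

Given $u$, the least solution of the start and transition clauses makes $g_s$ true just if $s$ is reached on some word that is $\leq$ the corresponding prefix of $u$. As $F$ is closed upwards, an accepting state is made true just if $u\in F$. So One can satisfy the alarm clauses if and only if $h=1$ or $u\notin F$.

Say that $y$ \emph{clashes} if $y_{k,0}=y_{k,1}=1$ for some $k$. There are $4^D-3^D$ such assignments. One has two kinds of play.
\begin{itemize}
\item If $h=1$, then \eqref{eq:upper} and \eqref{eq:lower} force $y=u$, so he covers at most one assignment. Every single $y$ can be covered in this way.
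\item If $h=0$, he covers nothing unless $u\notin F$, and by \eqref{eq:upper} and \eqref{eq:clash} he covers only assignments $y\leq u$ that do not clash. For any $u\notin F$ he can cover all of these at once, by setting every $z_k$ and $r_{k,a}$ to 0.
\end{itemize}
We claim that
$$\tau(G)=4^D-3^D+\tau(\Pi).$$
For the upper bound, cover each clashing $y$ separately. Then take an optimal fractional cover by $\Pi$, and move the weight of each $\pi$ to the play with $h=0$ and $u=\rho(\pi)$. A $y$ that does not clash satisfies $y\leq\rho(p)$ for some $p\in\{0,1\}^D$. It receives the weight of every $\pi$ with $p\in B(\pi)$, which is at least 1 in total.

For the lower bound, a play that covers a clashing assignment covers nothing else, so any fractional cover spends at least $4^D-3^D$ on such plays. The other plays must cover the assignments $\rho(p)$ for $p\in\{0,1\}^D$. For each of these plays, the points $p$ such that it covers $\rho(p)$ lie in a single box of $\Pi$. If $h=0$ and there are any such points, this is because $u\leq\rho(\pi)$ for some $\pi\in\Pi$. If $h=1$, it is because there is at most one, and every point lies in a box. These plays therefore have total weight at least $\tau(\Pi)$, which proves the claim. We take $v=1/(4^D-3^D+\theta)$.

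Finally, replace $h$ by copies $h_1,\dots,h_n$, one for each block, tied together by $h_j\ria h_{j+1}$ and $h_{j+1}\ria h_j$. This does not change the value. Grouping the variables by block, $G$ has the required shape.
\end{proof}

\begin{corollary}
There is a constant $b$ such that \DV{} is \textup{EXP}-complete for Horn 3-CNF goals of bandwidth $b$. For 2-CNF goals it is in \textup{P}.
\end{corollary}
\begin{proof}
The relation $p\wedge q\ria r$ is Horn and not easy, so by Lemma~\ref{lem:horn} it falls under the third part of the theorem. Simplifying away the constants leaves a Horn 3-CNF formula. The statement about 2-CNF is contained in the first part.
\end{proof}

\begin{corollary}
$\DV(\Gamma)$ is \textup{EXP}-complete at some fixed bandwidth if and only if $\Gamma$ is neither easy nor tame. If $\PPNP\neq\mathrm{EXP}$, the same condition characterises \textup{EXP}-completeness with no bound on the bandwidth.
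\end{corollary}
\begin{proof}
This follows from the theorem and $\mathrm{P}\neq\mathrm{EXP}$.
\end{proof}

The test separates languages that behave alike for satisfiability. For the ternary not-all-equal relation, give Two one argument and One the other two. Then $N(0)=\{01,10,11\}$ and $N(1)=\{00,01,10\}$ intersect and are incomparable. The language is neither tame nor easy, and the problem is EXP-complete.

For the one-in-three relation, which is not easy either, an atom is total only if Two's variables fill at most one of its places. The other two places then determine that variable, so the language is tame. Likewise, a total game in which $k$ of Two's variables occur has value $2^{-k}$. Totality is a $\Pi_2^p$ property, so here the problem is $\Pi_2^p$-complete.

\section{Future directions}

For tame languages that are not easy, we have placed the problem between $\Pi_2^p$ and $\PPNP$. The lower end is attained, but we do not know whether the upper end is. A finer classification would have to settle the complexity of counting leaders.

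Our reductions use the fact that the threshold is part of the input. They produce exponentially small thresholds, whereas the reduction of \cite{Ianovski2014}, with its unrestricted goals, uses $1/2$. We leave open the complexity of $\DV(\Gamma)$ at a fixed threshold, as well as the classification when constants are not allowed in atoms.

\end{document}
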